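# Optimal prediction in the functional linear model from short fragments, with unknown non-Gaussian components and missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functional linear model with scalar response when each curve is observed on a short interval and responses may be available on one window only. The covariate is a series of independent non-Gaussian components along unknown, non-orthogonal functions, plus an unknown remainder process. We assume light tails, that the components carry a fixed share of the variance and are pairwise distinguishable on the overlaps of the windows, and that the remainder conceals no further such component. In this model the covariance operator and the optimal reconstruction of the curves are not identified. We prove that the regression function is nevertheless estimable at the minimax rate for complete curves, for any fixed fragment length. Fragments are observed continuously, on sets independent of the data, and the response probability is known or estimable at a parametric rate. The estimator is not claimed to be computationally efficient.

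## 1 Introduction

Regressing a real variable on a curve is one of the basic problems of functional data analysis (Ramsay and Silverman, 2005). Let $X$ be a centered random element of $L^2(I)$, $I=[0,1]$, and let
$$Y=\alpha+\langle\theta,X\rangle+\varepsilon ,\qquad \mathbb E\varepsilon=0. \tag{1.1}$$
Write $\|h\|_X^2=\mathbb E\langle h,X\rangle^2$. The accuracy of an estimator $(\hat\alpha,\hat\theta)$ is measured by its excess risk at a new complete curve,
$$\mathcal E=\mathbb E^\star\big(\hat\alpha+\langle\hat\theta,X_{new}\rangle-\alpha-\langle\theta,X_{new}\rangle\big)^2=(\hat\alpha-\alpha)^2+\|\hat\theta-\theta\|_X^2 ,$$
where $\mathbb E^\star$ integrates over $X_{new}$. With $n$ complete observations, eigenvalues of order $j^{-a}$ and a slope of smoothness $s$, the optimal rate is $n^{-(a+2s)/(a+2s+1)}$ (Cai and Yuan, 2012; see Hall and Horowitz, 2007, for the estimation of $\theta$).

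We consider two kinds of missing data. The curve $X_i$ is seen only through its restriction $X_i^{O}$ to a random set $O_i\subset I$, and $Y_i$ is seen only when an indicator $\delta_i$ equals one. The sample consists of $n$ independent copies of $(O,X^O,\delta,\delta Y)$.

Crambes et al. (2023, 2025) introduced this doubly incomplete problem. They reconstruct the curves by the method of Kneip and Liebl (2020), fill in the responses by single or multiple imputation, and run principal component regression. In their electricity data no curve is complete. This raises the question of what can be learned when fragments are so short that distant parts of a curve are never seen together.

The published methods rest on the covariance function. Linear reconstruction uses the covariance between the observed and missing parts (Kraus, 2015; Kneip and Liebl, 2020; Wang et al., 2022). The minimax theory of Yan and Yao (2026) draws measurement times over the whole domain, so that any two points can be observed jointly. With short fragments the covariance is known only near the diagonal. It is then extended under conditions that determine the extension, such as analyticity and low rank, linear predictability, a parametric correlation or a Markov-type structure (Descary and Panaretos, 2019; Delaigle et al., 2021; Lin and Wang, 2022; Waghmare and Panaretos, 2022).

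Our objective is to show that the covariance need not be identified at all. The starting point is a feature of Crambes et al. (2025): their curves are bounded, and their simulated scores are independent and uniform. We assume that $X$ contains independent non-Gaussian components, with unknown shapes and laws, together with an unknown remainder. Under the assumptions of Section 4.1 we obtain three results.

1. The complete-data rate is attained from overlapping fragments of any fixed length. Responses are needed only for curves covering one given window, with a known probability at least $\rho$. The effective sample size is $n\rho$ (Theorem 4.1).
2. Over Sobolev classes, this rate cannot be improved even with complete curves of known law (Theorem 4.2).
3. When two parts of the domain are never seen together, the covariance and the reconstruction operator are not identified in this model, and second moments do not determine $\theta$. With Gaussian components, no consistent estimator exists (Theorem 4.3).

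Identification through non-Gaussianity goes back to Reiersøl (1950) and Kagan et al. (1973). For finitely many sources, the role of pairwise non-collinearity is well understood (Eriksson and Koivunen, 2004; Wang and Seigal, 2024). Huang et al. (2020) and Sturma et al. (2023) use non-Gaussian sources to link data sets on different variables. Derivatives of the log-characteristic function are used for source separation by Goyal et al. (2014), and Xiao et al. (2026) build mean-zero functions from real and complex zeros of characteristic functions. We borrow these ideas. The main new step is Lemma 6.2. It shows that a number of unknown components growing like a power of $n$ can be isolated *exactly*, and followed from window to window, using a preliminary fit of only fixed accuracy.

Section 2 describes the covariate and Section 3 the estimator. Section 4 gives the assumptions and results, and Section 5 gives examples. All proofs are in Section 6.

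## 2 Partially observed covariate

Fix intervals $W_1,\dots,W_L$ covering $I$, called windows, and intervals $J_\ell\subset W_{\ell-1}\cap W_\ell$ of positive length, with $W_0=W_1$. We write $L^2(J)$ for the real functions of $L^2(I)$ that vanish outside $J$. The covariate has the form
$$X=\sum_{j\ge1}\xi_j\psi_j+G. \tag{2.1}$$
The $\xi_j$ are independent standardized variables, the $\psi_j$ are deterministic functions, and $G$ is a centered process independent of the $\xi_j$. All three ingredients are unknown. The $\psi_j$ need not be orthogonal, and the principal component scores of $X$ are in general dependent.

Let $M(v)=\mathbb Ee^{\langle v,X\rangle}$, $M_G(v)=\mathbb Ee^{\langle v,G\rangle}$ and $M_j(z)=\mathbb Ee^{z\xi_j}$, where the inner product is extended bilinearly to complex $v$. Then
$$M(v)=M_G(v)\prod_{j\ge 1}M_j(\langle v,\psi_j\rangle). \tag{2.2}$$

Let $u\in L^2(I)$ and let $\gamma$ be a circle in $\mathbb C$. We say that $(u,\gamma)$ *isolates* component $j$ if $z\mapsto M(zu)$ has no zero on $\gamma$, the factor $M_j(z\langle u,\psi_j\rangle)$ vanishes inside $\gamma$, and no other factor of (2.2) does. Let $N\geq1$ be the number of zeros inside $\gamma$, with multiplicity.

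**Lemma 2.1.** *Under (A.2)–(A.6) below, if $(u,\gamma)$ isolates component $j$, then*
$$\frac1{2\pi \mathrm iN}\oint_\gamma\frac{\mathbb E\big[(X,Y)\,e^{z\langle u,X\rangle}\big]}{M(zu)}\,dz=\frac{(\psi_j,\ \langle\theta,\psi_j\rangle)}{\langle u,\psi_j\rangle}.$$

The right side is a curve together with its noiseless response. If $u\in L^2(W_\ell)$, the restriction of this curve to $W_\ell$ depends only on the law of the fragments on $W_\ell$. We can therefore assemble complete artificial observations without completing any actual curve.

For a constant $B\ge1$, a *probe* for component $j$ on $J_\ell$ is a pair $(u,\gamma)$ that isolates $j$, with $u\in L^2(J_\ell)$ and
$$\langle u,\psi_j\rangle=1,\quad \|u\|_X\le B,\quad \|u\|\le Bj^{a/2},\qquad |z|\le B\ \text{ and }\ |M(zu)|\ge 1/B\ \text{ on }\gamma. \tag{2.3}$$

## 3 Regression on complete pseudo-observations

### 3.1 Construction of the pseudo-observations

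Let $\mathcal X$ be the set of models (2.1) satisfying the conditions that (A.2)–(A.5) place on $X$. The constants $B$, $\beta$ and $\Lambda$ below depend only on this class and are fixed in Section 6.

Choose a countable subset $\mathcal X_0$ whose laws are dense among those of $\mathcal X$ for the Wasserstein distance of order one. For each model in $\mathcal X_0$, fix a probe for each component on each $J_\ell$ (Lemma 6.1). With $U_n=\sqrt n/\log n$, put
$$d_n(P,Q)=\max_{\ell}\ \sup\Big\{\big|\mathbb E_Pe^{\mathrm i\langle h,X\rangle}-\mathbb E_Qe^{\mathrm i\langle h,X\rangle}\big|:\ h\in L^2(W_\ell),\ \|h\|\le U_n\Big\}.$$

Split the sample in two halves. Define $d_n(\hat P,Q)$ by replacing $\mathbb E_P$ with the average over the first-half curves such that $W_\ell\subset O_i$. Let $\mathrm{av}_\ell$ be the corresponding average in the second half. Let $I_\ell\subset W_\ell$ be sets partitioning $I$, let $\pi$ denote the response probability of (A.1), and let $k\geq 1$ be an integer.

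**Algorithm 1.**

*Step 1.* Choose $Q\in\mathcal X_0$ minimizing $d_n(\hat P,Q)$ up to $1/n$. For $r\le\Lambda k$ and $\ell\le L$, let $(u_{r\ell},\gamma_{r\ell})$ be its probe for component $r$ on $J_\ell$, and let $N_{r\ell}$ be the number of enclosed zeros under $Q$.

*Step 2.* Put $Z=\langle u_{r\ell},X\rangle$ and $\hat M(z)=\mathrm{av}_\ell(e^{zZ})$. For an observed scalar or curve $V$, define
$$T_{r\ell}(V)=\operatorname{Re}\frac1{2\pi\mathrm iN_{r\ell}}\oint_{\gamma_{r\ell}}\mathrm{av}_\ell\big(Ve^{zZ}\big)\,\frac{\mathbf 1\{|\hat M(z)|\ge1/(4B)\}}{\hat M(z)}\,dz .$$

*Step 3.* For $\ell<L$, let $\hat t_{r\ell}$ be $T_{r\ell}(\langle u_{r,\ell+1},X\rangle)$ truncated to $[-2B^2/\beta,2B^2/\beta]$. Set
$$\hat f_r=\sum_{\ell=1}^L\Big(\prod_{m<\ell}\hat t_{rm}\Big)T_{r\ell}(X\mathbf 1_{I_\ell}),\qquad \hat y_r=T_{r1}\big(\delta Y/\pi(O,X^O)\big).$$

### 3.2 Prediction

Let $\Theta$ be the set of admissible slopes. Choose $\hat\theta$ in a countable dense subset of $\Theta$ so as to minimize
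$$\sum_{r\le\Lambda k}\big(\hat y_r-\langle\hat\theta,\hat f_r\rangle\big)^2$$
up to $1/n$. Let $\hat\alpha$ be $\mathrm{av}_1(\delta Y/\pi(O,X^O))$ truncated to $[-A,A]$. If any of the averages is empty, take $\hat\alpha=0$ and any fixed $\hat\theta\in\Theta$. The prediction is $\hat\alpha+\langle\hat\theta,X_{new}\rangle$.

## 4 Theoretical results

### 4.1 Assumptions

Fix $b\ge a>1$, $A\ge1$, $p_0>0$ and a nondecreasing function $\Phi:[0,\infty)\to[1,\infty)$.

**(A.1)** The set $O$ is independent of $(X,Y)$, and $\mathbb P(W_\ell\subset O)\ge p_0$ for all $\ell$. Moreover $\mathbb P(\delta=1\mid X,Y,O)=\pi(O,X^O)$, with $\pi\ge\rho>0$ whenever $W_1\subset O$.

**(A.2)** The variables $\xi_1,\xi_2,\dots$ and the pair $(G,\varepsilon)$ are mutually independent and centered, and $\mathbb E\xi_j^2=1$. For all $j$ and $h\in L^2(I)$,
$$\|\psi_j\|^2\le Aj^{-a},\qquad \|h\|_X^2\le A\sum_j\langle h,\psi_j\rangle^2,\qquad \mathbb Ee^{\langle h,X\rangle}\le\Phi(\|h\|_X).$$

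**(A.3)** Each $M_j$ has a complex zero of modulus at most $A$.

**(A.4)** For all $\ell$ and $j\ne j'$, there is $h\in L^2(J_\ell)$ with
$$\langle h,\psi_j\rangle=1,\quad\langle h,\psi_{j'}\rangle=0,\quad\|h\|_X\le A,\quad\|h\|\le Aj^{a/2}.$$

**(A.5)** For all $\ell$, $u\in L^2(J_\ell)$, $f\in L^2(I)$ and $z\in\mathbb C$, there is $h\in L^2(J_\ell)$ with
$$\langle h,f\rangle=0,\quad\|h\|_X\le A\|u\|_X,\quad\|h\|\le A\|u\|,\quad|M_G(z(u+h))|\ge1/\Phi(|z|\,\|u\|_X).$$

**(A.6)** We have $|\alpha|\le A$, $\mathbb E\varepsilon^4\le A$ and $\theta\in\Theta$. The set $\Theta$ is a known subset of the ball of radius $A$ in $L^2(I)$, and $\sum_{j>k}\langle\theta',\psi_j\rangle^2\le Ak^{-b}$ for all $\theta'\in\Theta$ and $k\ge1$.

Assumption (A.1) covers $O=[T-d,T+d]\cap I$ with $T$ uniform on $I$, for any $d>0$. It allows $\pi=0$ when $O$ does not contain $W_1$, and $\rho$ may depend on $n$. In (A.2), the components carry a fixed share of the variance in every direction.

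Assumption (A.3) is the non-Gaussianity condition. It holds for all uniformly bounded $\xi_j$ when $A$ is large enough, and no particular cumulant has to be nonzero. Assumption (A.4) concerns only two components at a time. Assumption (A.5) says, quantitatively, that the zero set of $M_G$ contains no hyperplane of the kind a further component would create. In (A.6), the usual value is $b=a+2s$. Section 5 verifies these conditions on an infinite-dimensional family.

### 4.2 Asymptotic results

**Theorem 4.1.** *Assume (A.1)–(A.6), with $\pi$ known, $n\geq2$ and $n\rho\ge1$, and take $k=\lceil(n\rho)^{1/(b+1)}\rceil$. Then*
$$\mathbb E\,\mathcal E\le C\,(n\rho)^{-b/(b+1)},$$
*where $C$ depends only on $a,b,A,\Phi,p_0$ and $L$.*

*Suppose instead that $\rho$ is fixed and that $\pi$ is replaced by an estimator $\hat\pi$ with values in $[\rho,1]$, computed from the first half of the sample. If $\mathbb E[\mathbf 1\{W_1\subset O\}(\hat\pi-\pi)^2(O,X^O)]\le\Delta_n$ at an independent observation, then $\mathbb E\,\mathcal E\le C_\rho\,(n^{-b/(b+1)}+k\Delta_n)$. In particular, the rate is unchanged when $\Delta_n=O(1/n)$.*

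For the next two results, let $e_1=1$, $e_{2m}=\sqrt2\cos(2\pi mt)$ and $e_{2m+1}=\sqrt2\sin(2\pi mt)$. For $s\ge0$, put
$$\Theta_s=\Big\{\theta:\sum_jj^{2s}\langle\theta,e_j\rangle^2\le1\Big\}.$$
Take $\Theta=\Theta_s$ and $b=a+2s$, and let $A$ and $\Phi$ be large enough.

**Theorem 4.2.** *There is $c>0$ such that, for $n\rho\geq1$ and $\pi\equiv\rho$, every estimator, randomized or not, satisfies*
$$\sup\mathbb E\,\mathcal E\ge c\,(n\rho)^{-b/(b+1)},$$
*where the supremum is over (A.2)–(A.6). This remains true if all curves are completely observed and the law of $X$ is known.*

Thus the rate of Theorem 4.1 is minimax. No imputation method improves it, whatever the number of imputations.

**Theorem 4.3.** *Let $\pi\equiv1$. Suppose that there are disjoint open intervals $E_1,E_2\subset I$ such that, almost surely, $O$ does not meet both.*

*(i) There are two models satisfying (A.2)–(A.6) that give the same law to the data but have different covariance operators. Their optimal linear reconstruction operators differ for every observed set containing $E_1$ and disjoint from $E_2$.*

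*(ii) There are two models satisfying (A.2)–(A.6), with different slopes, under which $(X^O,Y)$ has the same mean and covariance for almost every $O$.*

*(iii) If (A.3) is dropped, no estimator is consistent for all the remaining models.*

**Remark 4.4.** The error $\varepsilon$ may depend on $G$. Hence an additive measurement error process $H$, with $(G,H,\varepsilon)$ independent of the $\xi_j$, can be absorbed by replacing $(G,\varepsilon)$ with $(G+H,\varepsilon-\langle\theta,H\rangle)$. Theorem 4.1 applies provided the contaminated model satisfies the assumptions.

**Remark 4.5.** The estimator uses the constants of the class, and Step 1 is a search for which we give no efficient algorithm. The constant $C$ is not explicit and may be very large for short windows. Unlike Crambes et al. (2025), we do not treat discretization, and nonresponse may depend only on the observed part of the curve.

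## 5 Examples

Let $e_j(t)=c_j\cos(\omega_jt+\vartheta_j)$ be any orthonormal basis of $L^2(I)$ with $c_j$ and $\omega_j-\pi j$ bounded, and define $\Theta_s$ from it. This includes the trigonometric basis, the cosine basis and the eigenfunctions of Brownian motion. Put $|h|_a^2=\sum_jj^{-a}\langle h,e_j\rangle^2$.

**Proposition 5.1.** *There is $\epsilon>0$, depending on $a$, $s$, the basis and the $J_\ell$, with the following property. Assume the independence and normalization in (A.2), $\mathbb E\varepsilon^4<\infty$, and the three conditions below.*

*(a) The components are $\psi_j=j^{-a/2}\big(e_j+\sum_mE_{jm}e_m\big)$, where the $E_{jm}$ are arbitrary numbers with $|E_{jm}|\le\epsilon(1+|j-m|)^{-(a+s+2)}$.*

*(b) The $\xi_j$ are uniformly sub-Gaussian, and their Kolmogorov distances to $N(0,1)$ are bounded away from zero. Uniformly bounded $\xi_j$ qualify.*

*(c) We have $\mathbb Ee^{\langle h,G\rangle}\le\Phi_0(|h|_a)$ for a finite nondecreasing $\Phi_0$. Moreover, either $G$ is infinitely divisible, or $G=SG_0$ with $S$ a bounded variable independent of a centered Gaussian process $G_0$ satisfying $\operatorname{Var}\langle h,G_0\rangle\asymp|h|_a^2$.*

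*Then, for $\theta\in\Theta=\Theta_s$, (A.2)–(A.6) hold with $b=a+2s$ and some $A,\Phi$. These can be chosen in common for all models satisfying the same bounds.*

The infinitely divisible case includes Gaussian and compound Poisson remainders. The simulation design of Crambes et al. (2025), without truncation of the series, corresponds to $E_{jm}=0$, $G=0$ and $a=4$.

In this family, Hölder's inequality gives $\|\hat\theta-\theta\|^2\le C\|\hat\theta-\theta\|_X^{4s/b}$. Theorem 4.1 and Jensen's inequality then yield
$$\mathbb E\|\hat\theta-\theta\|^2\le C(n\rho)^{-2s/(a+2s+1)}.$$
For $s>0$, the slope is therefore recovered on all of $I$, including regions never observed together with a response.

## 6 Proofs

In Sections 6.1 to 6.4, the constants $c,C>0$ depend only on $a,b,A,\Phi,p_0,L$.

### 6.1 Preliminaries and proof of Lemma 2.1

**(P1)** If $Z'$ and $Z''$ are independent and centered, then $\mathbb Ee^{Z'}\le\mathbb Ee^{Z'+Z''}$ by Jensen's inequality. Hence every factor of (2.2), and every product of factors, has modulus at most $\Phi(\|\operatorname{Re}v\|_X)$.

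Since $x^4\le24\cosh x$, we have $\mathbb E\langle h,X\rangle^4\le\mu\|h\|_X^4$ with $\mu=24\Phi(1)$. Also $\mathbb E\|X\|^2\le A\sum_j\|\psi_j\|^2$, so Minkowski's inequality gives $\mathbb E\|X\|^4\le C$. We often use $\sum_j\langle h,\psi_j\rangle^2\le\|h\|_X^2$.

**(P2)** Consider a locally uniformly bounded family of entire functions equal to one at the origin. By the theorems of Montel and Hurwitz, the following hold uniformly over the family:

- there is a zero-free disc around the origin;
- the number of zeros in a given disc is bounded;
- the modulus is bounded below at points of a given disc lying at least a given distance from the zeros.

By (A.4) and (P1), $|M_j(z)|\le\Phi(A|z|)$. We fix $\beta\in(0,1]$ such that no $M_j$, in any model of $\mathcal X$, vanishes on $\{|z|\le\beta\}$.

**(P3)** Fix $u$ and a disc. All but finitely many factors $M_j(z\langle u,\psi_j\rangle)$ are zero-free on that disc. By (P1) and uniform integrability, their product converges locally uniformly to the generating function of the corresponding sum. This limit is zero-free on the disc by Hurwitz's theorem. Thus a product of factors of $M(zu)$ vanishes only where one of its factors does.

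*Proof of Lemma 2.1.* Put $x=\langle u,\psi_j\rangle$, which is nonzero, and $v=(\psi_j,\langle\theta,\psi_j\rangle)$. Write $\langle u,X\rangle=x\xi_j+Z'$ and $(X,Y)=\xi_jv+V'$, with $(Z',V')$ independent of $\xi_j$. The integrand equals
$$v\,\frac{M_j'(zx)}{M_j(zx)}+\frac{\mathbb E[V'e^{zZ'}]}{\mathbb Ee^{zZ'}}.$$
By (P3), the second term is holomorphic on a neighborhood of the closed disc bounded by $\gamma$. By the argument principle, the first integrates to $2\pi\mathrm iNv/x$. ∎

### 6.2 Existence of probes

**Lemma 6.1.** *There is $B$, depending only on $a,A,\Phi$, such that every model in $\mathcal X$ has a probe for every component on every $J_\ell$.*

*Proof.* Let $\zeta$ be a zero of $M_j$ with $\beta<|\zeta|\le A$. Apply (A.4), and then (A.5) with $f=\psi_j$ and $z=\zeta$. With $A_1=A(1+A)$, we obtain $u_0\in L^2(J_\ell)$ such that
$$\langle u_0,\psi_j\rangle=1,\quad\|u_0\|_X\le A_1,\quad\|u_0\|\le A_1j^{a/2},\quad|M_G(\zeta u_0)|\ge1/\Phi(A^2).$$

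Let $\kappa=\beta/(2A+2)$ and $\mathcal S=\{m\ne j:|\langle u_0,\psi_m\rangle|>\kappa\}$. Then $|\mathcal S|\le A_1^2/\kappa^2$. For $m\in\mathcal S$ we have $\kappa<\|u_0\|\|\psi_m\|$, so $m\le Cj$. By (A.4), there is therefore $h_m\in L^2(J_\ell)$ with
$$\langle h_m,\psi_m\rangle=1,\quad\langle h_m,\psi_j\rangle=0,\quad\|h_m\|_X\le A,\quad\|h_m\|\le Cj^{a/2}.$$

Let $u=u_0+\sum_{m\in\mathcal S}t_mh_m$, with the $t_m$ independent and uniform on $[0,\tau]$, and put $x_m=\langle u,\psi_m\rangle$. Then $x_j=1$. Take the constant $\tau\le1$ so small that $\|u-u_0\|_X\le\kappa$. We examine the other factors on the disc $D=\{|z-\zeta|\le d\}$, where $d\le1$.

*The remainder.* The inequality $|e^x-e^y|\le|x-y|(|e^x|+|e^y|)$, Cauchy–Schwarz and (P1) give
$$|M_G(zu)-M_G(\zeta u_0)|\le C(d+\tau),\qquad z\in D.$$
We fix $\tau$ small enough that $M_G(zu)\ne0$ on $D$ whenever $d\le\tau$.

*Indices outside $\mathcal S\cup\{j\}$.* Here $|zx_m|\le2\kappa(A+1)=\beta$, so the factor does not vanish on $D$.

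*Indices in $\mathcal S$.* If $M_m(zx_m)=0$ for some $z\in D$, then $\zeta'=zx_m$ is a zero of $M_m$ of modulus at most $(A+1)(A_1+1)$, and $|x_m-\zeta'/\zeta|\le d(A_1+1)/\beta$. By (P2) there are at most $C$ such zeros. Given the other $t$'s, the variable $x_m$ is uniform on an interval of length $\tau$. So the probability that some factor with index in $\mathcal S$ vanishes on $D$ is at most $Cd/\tau$.

Choose the constant $d$ so that this probability is less than one, and fix a favorable value of $u$. Only the factor $M_j$ then vanishes on $D$. By (P2), $M(zu)$ has at most $C$ zeros in $\{|z|\le A+2\}$. Hence some circle $\gamma\subset D$ centered at $\zeta$ is at distance at least $c$ from all its zeros. By (P2) again, $|M(zu)|\ge c$ on $\gamma$. All of (2.3) holds for a large enough $B$. ∎

### 6.3 Probes of a fitted model isolate the true components

Put $\Lambda=\lceil(B^2\sqrt A/\beta)^{2/a}\rceil$.

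**Lemma 6.2.** *There are constants $\eta>0$ and $n_0$ with the following property. Let $n\ge n_0$, $k\le2n^{1/(a+1)}$, and $P,Q\in\mathcal X$ with $d_n(P,Q)\le\eta$. Let $\psi_j$ be the components of $P$, and let $(u_{r\ell},\gamma_{r\ell})$ be probes of $Q$. Then there is a map $\sigma:\{1,\dots,\Lambda k\}\to\mathbb N$, whose range contains $\{1,\dots,k\}$, such that for all $r\le\Lambda k$ and all $\ell$:*

- *under $P$, the pair $(u_{r\ell},\gamma_{r\ell})$ isolates component $\sigma(r)$, with the same number of zeros as under $Q$;*
- *$|M^P(zu_{r\ell})|\ge1/(2B)$ on $\gamma_{r\ell}$;*
- *$\beta/B\le|\langle u_{r\ell},\psi_{\sigma(r)}\rangle|\le2B$.*

*Proof.* If the lemma failed, there would be a sequence of counterexamples with $n\to\infty$ and $d_n(P,Q)\to0$. We show that the conclusion holds eventually along any such sequence.

All objects now depend on $n$. Write $\tilde\psi_r$ and $\tilde M_r$ for the components of $Q$ and their generating functions, and $\|\cdot\|_P,\|\cdot\|_Q$ for the two versions of $\|\cdot\|_X$. Call a sequence $h\in L^2(W_\ell)$ *admissible on $W_\ell$* if
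$$\|h\|=O(k^{a/2})\quad\text{and}\quad\min(\|h\|_P,\|h\|_Q)=O(1).$$
Note that $k^{a/2}=o(U_n)$.

*Step 1: the generating functions merge.* For admissible $h$, eventually
$$\|h\|_Q\le\max(1,2\|h\|_P)\quad\text{and}\quad\|h\|_P\le\max(1,2\|h\|_Q). \tag{6.1}$$
Indeed, suppose the first inequality fails. Put $t_0=\sqrt{6/\mu}$ and $t=t_0/\|h\|_Q\le1$. From $1-x^2/2\le\cos x\le1-x^2/2+x^4/24$ we get
$$\mathbb E_Q\cos\langle th,X\rangle\le1-t_0^2/4,\qquad\mathbb E_P\cos\langle th,X\rangle\ge1-t_0^2/8.$$
This is eventually incompatible with $d_n(P,Q)\to0$. The second inequality is symmetric.

Now let $u,h$ be admissible on the same window. By (6.1) and (P1), the entire functions
$$(z,w)\mapsto M^P(z(u+wh))-M^Q(z(u+wh)) \tag{6.2}$$
are locally uniformly bounded on $\mathbb C^2$. They tend to zero pointwise on $\mathrm i\mathbb R\times\mathbb R$. By Montel's theorem and the identity theorem, they tend to zero locally uniformly on $\mathbb C^2$.

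*Step 2: a zero spreads over a hyperplane.* Let $(u,\gamma)$ be a probe of $Q$ on $J_\ell$ for an index $r=O(k)$. Then $u$ is admissible on both $W_{\ell-1}$ and $W_\ell$. By Step 1, eventually $\|u\|_P\le2B$ and $|M^P(zu)-M^Q(zu)|\le1/(2B)$ on $\gamma$. Hence $|M^P(zu)|\ge1/(2B)$ on $\gamma$. By Rouché's theorem, the two functions have the same positive number of zeros inside $\gamma$.

By (P3), some factor of (2.2) for $P$ vanishes at $z_nu$ for some $z_n$ inside $\gamma$. Let $F$ be any such factor. We claim that
$$F(z_n(u+wh))\to0\quad\text{for every }w\in\mathbb C, \tag{6.3}$$
whenever $h$ is admissible on $W_{\ell-1}$ or $W_\ell$ and $\langle h,\tilde\psi_r\rangle=0$.

Since $\langle u+wh,\tilde\psi_r\rangle=1$, we can write
$$M^P(z(u+wh))=F(z(u+wh))\,H(z,w),\qquad M^Q(z(u+wh))=\tilde M_r(z)\,\tilde H(z,w),$$
where $H$ and $\tilde H$ are the products of the remaining factors. On $\gamma$ we have $|\tilde H(z,0)|\ge1/(B\Phi(AB))$. As $\tilde H(\cdot,0)$ has no zero inside $\gamma$, the minimum modulus principle gives the same bound at $z_n$.

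By (P1), any subsequence has a further subsequence along which $z_n\to z_0$ and the four functions converge locally uniformly. Since (6.2) tends to zero, the limits satisfy
$$F_\infty(z,w)H_\infty(z,w)=g(z)\tilde H_\infty(z,w),\qquad F_\infty(z_0,0)=0,\qquad\tilde H_\infty(z_0,0)\ne0 .$$
Both $g$ and $F_\infty(\cdot,0)$ equal one at the origin, so $z_0$ is an isolated zero of each.

For small $w$, Hurwitz's theorem gives a zero of $F_\infty(\cdot,w)$ close to $z_0$. Since $\tilde H_\infty$ does not vanish there, this point is a zero of $g$, and so it equals $z_0$. The entire function $F_\infty(z_0,\cdot)$ thus vanishes near zero, hence everywhere. This proves (6.3).

*Step 3: the vanishing factor is a single component.* Suppose that $F=M_G$ along a subsequence. Apply (A.5) for $P$ with $f=\tilde\psi_r$ and $z=z_n$. It gives an admissible $h$ with $\langle h,\tilde\psi_r\rangle=0$ and $|M_G(z_n(u+h))|\ge1/\Phi(2B^2)$. This contradicts (6.3) at $w=1$.

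So eventually $F=M_j(\langle\cdot,\psi_j\rangle)$ for some $j$. Put $x=\langle u,\psi_j\rangle$. Since $z_nx$ is a zero of $M_j$,
$$\beta/B\le|x|\le\min\big(2B,\ B\sqrt A\,(r/j)^{a/2}\big).$$
In particular $j\le\Lambda r$, and $|z_n|\ge\beta/(2B)$.

For $h$ as in (6.3), we have $M_j(z_nx+wz_n\langle h,\psi_j\rangle)\to0$ for all $w$. If the bounded sequence $\langle h,\psi_j\rangle$ had a nonzero limit point, some locally uniform limit of the $M_j$ would vanish identically. This is impossible, since $M_j(0)=1$. Hence $\langle h,\psi_j\rangle\to0$.

For a general admissible $h$, apply this to $h-\langle h,\tilde\psi_r\rangle u$, which is admissible by (6.1). We obtain
$$\langle h,\psi_j\rangle-x\langle h,\tilde\psi_r\rangle\to0. \tag{6.4}$$

Say that two index sequences $j,r=O(k)$ are *linked on a window* if (6.4) holds for every $h$ admissible on that window, for some sequence $x$ with $|x|$ bounded away from zero and infinity. This notion is unchanged when $P$ and $Q$ are exchanged. We have shown that any component vanishing inside $\gamma$ is linked to $r$ on both $W_{\ell-1}$ and $W_\ell$.

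If $j$ and $j'$ are both linked to $r$ on $W_\ell$, then eventually $j=j'$. Otherwise (A.4) gives, along a subsequence, an admissible $h$ with $\langle h,\psi_{j'}\rangle=0$ and $\langle h,\psi_j\rangle=1$. The first equality forces $\langle h,\tilde\psi_r\rangle\to0$, and the second forbids it.

*Step 4: conclusion.* The preceding statements hold for every sequence $r\le\Lambda k$. They therefore hold eventually for all such $r$ at once, since otherwise we could select offending indices along a subsequence. Thus $(u_{r\ell},\gamma_{r\ell})$ isolates a single component $\sigma_\ell(r)$ of $P$, with the stated bounds.

Both $\sigma_\ell(r)$ and $\sigma_{\ell+1}(r)$ are linked to $r$ on $W_\ell$, so they eventually coincide, again for all $r$. Call the common value $\sigma(r)$.

Finally, let $j\le k$ be any sequence. Apply Steps 2 and 3, with $P$ and $Q$ exchanged, to a probe of $P$ for $j$ on $J_1$. We obtain $r\le\Lambda k$ linked to $j$ on $W_1$. Since $\sigma(r)$ is also linked to $r$ on $W_1$, eventually $\sigma(r)=j$. ∎

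### 6.4 Proof of Theorem 4.1

The excess risk is bounded by a constant, so we may assume that $n$ is large. Let $P$ be the true model. Since $b\ge a$ and $\rho\le1$, we have $k\le2n^{1/(a+1)}$.

*The preliminary fit.* With probability at least $1-Ce^{-cn}$, each half of the sample contains at least $p_0n/4$ curves covering each window. Condition on sets $O_i$ with this property.

Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to the 1-Lipschitz functions $\sin$ and $\cos-1$. This gives
$$\mathbb E\,d_n(\hat P,P)\le CU_n(\mathbb E\|X\|^2/n)^{1/2}\le C/\log n.$$
By the bounded differences inequality, $d_n(\hat P,P)\le\eta/3$ with probability at least $1-Ce^{-cn}$. The distance $d_n$ is at most $U_n$ times the Wasserstein distance, so $\mathcal X_0$ is dense for $d_n$. Therefore
$$d_n(P,Q)\le2d_n(\hat P,P)+1/n\le\eta.$$

The exceptional events contribute at most $Ce^{-cn}$ to the expected risk. From now on we condition on the first half and on all the $O_i$, outside these events. Lemma 6.2 applies, and the pairs $(X_i,Y_i)$ of the second half keep their original law.

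*The pseudo-observations.* Fix $r$, and put $j=\sigma(r)$ and $x_\ell=\langle u_{r\ell},\psi_j\rangle$. On $\gamma_{r\ell}$, the function $M=M^P(zu_{r\ell})$ has modulus at least $1/(2B)$. Considering the two values of the indicator separately, we get
$$\Big|\frac{\mathbf 1\{|\hat M|\ge1/(4B)\}}{\hat M}-\frac1M\Big|\le8B^2|\hat M-M|.$$
Let $m_V(z)=\mathbb E[Ve^{zZ}]$. The integrand in $T_{r\ell}(V)$ then differs from $m_V/M$ by at most
$$4B\,\|\mathrm{av}_\ell(Ve^{zZ})-m_V\|+8B^2\|m_V\|\,|\hat M-M|. \tag{6.5}$$

For $V=X\mathbf 1_{I_\ell}$ and $V=\langle u_{r,\ell+1},X\rangle$, (P1) and (6.1) give $\mathbb E\|V\|^4\le C$ and $\mathbb E|e^{zZ}|^4\le C$. Here (6.1) applies to the probes once $\eta<t_0^2/8$, which we may assume. So (6.5) has second moment at most $C/n$, uniformly on the circle.

For $V=\delta Y/\pi$ and $\ell=1$, (A.1) gives $m_V=\mathbb E[Ye^{zZ}]$ and
$$\mathbb E|Ve^{zZ}|^2\le\rho^{-1}\mathbb E|Ye^{zZ}|^2\le C/\rho.$$
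The second moment of (6.5) is then at most $C/(n\rho)$.

Integrating over the circle and using Lemma 2.1, we obtain
$$\mathbb E\Big\|T_{r\ell}(X\mathbf 1_{I_\ell})-\frac{\psi_j\mathbf 1_{I_\ell}}{x_\ell}\Big\|^2+\mathbb E\Big(\hat t_{r\ell}-\frac{x_{\ell+1}}{x_\ell}\Big)^2\le\frac Cn,\qquad\mathbb E\Big(\hat y_r-\frac{\langle\theta,\psi_j\rangle}{x_1}\Big)^2\le\frac C{n\rho},$$
where the term in $\hat t_{r\ell}$ is absent for $\ell=L$. Truncation can only reduce the error, because $|x_{\ell+1}/x_\ell|\le2B^2/\beta$.

The $\hat t_{r\ell}$ are bounded, and $\prod_{m<\ell}(x_{m+1}/x_m)=x_\ell/x_1$. Hence, with $f_r=\psi_j/x_1$,
$$\mathbb E\|\hat f_r-f_r\|^2\le\frac Cn,\qquad\mathbb E\big(\hat y_r-\langle\theta,\hat f_r\rangle\big)^2\le\frac C{n\rho}. \tag{6.6}$$

*The regression.* Put $h=\hat\theta-\theta$, so that $\|h\|\le2A$. By the definition of $\hat\theta$,
$$\sum_{r\le\Lambda k}\langle h,\hat f_r\rangle^2\le4\sum_{r\le\Lambda k}\big(\hat y_r-\langle\theta,\hat f_r\rangle\big)^2+\frac2n.$$
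The range of $\sigma$ contains $\{1,\dots,k\}$, and $|x_1|\le2B$ for every $r$. Therefore
$$\sum_{j\le k}\langle h,\psi_j\rangle^2\le4B^2\sum_{r\le\Lambda k}\langle h,f_r\rangle^2\le8B^2\sum_{r\le\Lambda k}\Big(\langle h,\hat f_r\rangle^2+4A^2\|\hat f_r-f_r\|^2\Big).$$
By (6.6), the expectation of this quantity is at most $Ck/(n\rho)$.

Both $\theta$ and $\hat\theta$ lie in $\Theta$, so $\sum_{j>k}\langle h,\psi_j\rangle^2\le4Ak^{-b}$. Also $\mathbb E(\hat\alpha-\alpha)^2\le C/(n\rho)$, since $\mathbb EY=\alpha$. The second inequality in (A.2) now gives
$$\mathbb E\,\mathcal E\le C\Big(\frac k{n\rho}+k^{-b}\Big)\le C(n\rho)^{-b/(b+1)}.$$

*Estimated response probabilities.* With $\hat\pi$, the conditional variance of $\mathrm{av}_1(\delta Ye^{zZ}/\hat\pi)$ is at most $C_\rho/n$. Its conditional bias is the average over $i$ of the conditional expectations of $(\pi/\hat\pi-1)Y_ie^{zZ_i}$. By Cauchy–Schwarz, the squared bias is at most $C_\rho$ times the average of the conditional expectations of $(\hat\pi-\pi)^2(O_i,X_i^O)$.

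This average has at least $p_0n/4$ terms, so its expectation on the good event is at most $4\Delta_n/p_0$. The second bound in (6.6), and the bound for $\hat\alpha$, become $C_\rho(1/n+\Delta_n)$. The rest of the proof is unchanged. ∎

### 6.5 Proof of Proposition 5.1

Constants now depend on the bounds in the proposition. Put $\psi_j^\circ=j^{-a/2}e_j$.

*(A.2) and (A.6).* Both $j/m$ and $m/j$ are at most $1+|j-m|$. Young's convolution inequality therefore gives
$$\sum_j\langle h,\psi_j-\psi_j^\circ\rangle^2\le C\epsilon^2|h|_a^2,\qquad\sum_jj^{a+2s}\langle h,\psi_j\rangle^2\le C\sum_jj^{2s}\langle h,e_j\rangle^2. \tag{6.7}$$
Also $\|\psi_j\|^2\le Cj^{-a}$ and $\operatorname{Var}\langle h,G\rangle\le2\Phi_0(1)|h|_a^2$. For small $\epsilon$, it follows that $\|h\|_X^2\asymp\sum_j\langle h,\psi_j\rangle^2\asymp|h|_a^2$. With the sub-Gaussian bounds, this gives (A.2). The second inequality in (6.7) gives (A.6).

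*(A.3).* Suppose there were laws satisfying (b), with fixed constants, whose generating functions have no zeros on discs of radii tending to infinity. A subsequence converges weakly to a standardized sub-Gaussian law, and the generating functions converge locally uniformly. The limit function has order at most two and, by Hurwitz's theorem, no zeros. By Hadamard's factorization theorem it equals $e^{z^2/2}$. Weak convergence to $N(0,1)$ implies convergence in Kolmogorov distance, contradicting (b).

*(A.4).* We use the inequality of Nazarov (1994): if $p$ is a linear combination of $m$ functions $e^{\mathrm i\nu t}$ with real frequencies, and $E\subset I$ has positive measure, then
$$\sup_I|p|\le(C/|E|)^{m-1}\sup_E|p|$$
with $C$ absolute.

Let $\chi$ be smooth, with values in $[0,1]$, supported in the interior of $J_\ell$ and equal to one on an interval $J'$. By Markov's inequality, $p^2\le2|J'|^{-1}\int\chi p^2$ on at least half of $J'$. Hence $\int\chi p^2\ge c\|p\|^2$ for every linear combination $p$ of two basis functions. Take
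$$p=e_j-\frac{\langle\chi e_j,e_{j'}\rangle}{\langle\chi e_{j'},e_{j'}\rangle}\,e_{j'},\qquad h_1=j^{a/2}\frac{\chi p}{\int\chi p^2}.$$
Then $\langle h_1,\psi_j^\circ\rangle=1$, $\langle h_1,\psi_{j'}^\circ\rangle=0$ and $\|h_1\|\le Cj^{a/2}$.

Integration by parts gives $|\langle\chi e_j,e_m\rangle|\le C(1+|j-m|)^{-a-1}$. The same bound holds for $\langle\chi p,e_m\rangle$, because $1+|j-m|\le(1+|j-j'|)(1+|j'-m|)$. Thus
$$|h_1|_a^2\le C\sum_m(j/m)^a(1+|j-m|)^{-2a-2}\le C.$$

Define $h_2$ by exchanging $j$ and $j'$. By (6.7), for small $\epsilon$ the matrix of inner products of $(h_1,h_2)$ with $(\psi_j,\psi_{j'})$ is within $1/4$ of the identity, entry by entry. Its determinant $D$ is at least $1/2$. The function
$$h=D^{-1}\big(\langle h_2,\psi_{j'}\rangle h_1-\langle h_1,\psi_{j'}\rangle h_2\big)$$
has the required inner products, and $\|h\|_X\le C$. Finally $\|h\|\le Cj^{a/2}$, since $|\langle h_1,\psi_{j'}\rangle|\,\|h_2\|\le\|h_1\|\|\psi_{j'}\|\|h_2\|\le Cj^{a/2}$.

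*(A.5).* By homogeneity, assume $\|u\|_X=1$, so that $\|u\|\ge c$. It suffices to obtain a positive lower bound for $|z|\le R$, for each $R$, and then enlarge $\Phi$.

An entire generating function of an infinitely divisible law has no zeros (Lukacs, 1970). In that case $h=0$ works, by (P2).

If $G=SG_0$, fix a two-dimensional subspace of $L^2(J_\ell)$. Choose $h_0$ in it with $\langle h_0,f\rangle=0$ and $\operatorname{Var}\langle h_0,G_0\rangle=1$, so that $\|h_0\|+\|h_0\|_X\le C$. As $w$ ranges over $[-1,1]$, the monic quadratic $q=\operatorname{Var}\langle u+wh_0,G_0\rangle$ covers a unit interval contained in $[0,C]$. Moreover
$$M_G(z(u+wh_0))=\mathbb E\exp(S^2z^2q/2).$$
For $|z|\le R$, these entire functions of $q$ are locally uniformly bounded and equal one at the origin. By Montel's theorem and the identity theorem, their maximum modulus on any such interval is bounded below. So $h=wh_0$ works for some $w\in[-1,1]$. ∎

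### 6.6 Proof of Theorem 4.2

Take $X^\circ=\sum_jj^{-a/2}\xi_je_j$, with $\xi_j$ uniform on $[-\sqrt3,\sqrt3]$. Take $\alpha=0$ and an independent $\varepsilon\sim N(0,1)$. Proposition 5.1 applies. With $k=\lceil(n\rho)^{1/(b+1)}\rceil$, consider
$$\theta_\omega=\frac{c_1}{\sqrt{n\rho}}\sum_{j=k+1}^{2k}\omega_j\,j^{a/2}e_j,\qquad\omega_j\in\{-1,1\}.$$
These slopes lie in $\Theta_s$ if $c_1$ is a small constant.

Even with complete curves, the Kullback–Leibler divergence between the sample laws for two sign vectors differing in one place is $2c_1^2$. Each sign change contributes $4c_1^2/(n\rho)$ to the squared distance in $\|\cdot\|_X$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives
$$\max_\omega\mathbb E\,\mathcal E\ge ck/(n\rho)\ge c(n\rho)^{-b/(b+1)}.$$
Independent randomization does not alter the divergences. ∎

### 6.7 Proof of Theorem 4.3

Let $\Gamma^\circ$ be the covariance operator of $X^\circ$. Let $g_1,g_2$ be smooth functions of unit norm with compact supports in $E_1,E_2$, and put $\Xi=g_1\otimes g_2+g_2\otimes g_1$.

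The Fourier coefficients of the $g_i$ decay faster than any power, so $\langle h,g_i\rangle^2\le C\langle\Gamma^\circ h,h\rangle$. Hence $\Gamma^\circ/2\preceq\Gamma^\circ+\tau\Xi\preceq2\Gamma^\circ$ for a small $\tau>0$.

Let $X=X^\circ+G$, with $G$ Gaussian of covariance $\Gamma^\circ$ in the first model and $\Gamma^\circ+\tau\Xi$ in the second. Proposition 5.1 applies to both. Their covariance operators are $\Gamma=2\Gamma^\circ$ and $\Gamma'=\Gamma+\tau\Xi$. The kernel of $\Xi$ vanishes on $O\times O$, so $X^O$ has the same law in both models. Take $\alpha=0$ and Gaussian errors independent of $X$.

(i) Use in both models the same error variance and the same slope $\theta\in\Theta_s$, orthogonal to $g_1$ and $g_2$. The Gaussian pair $(G^O,\langle\theta,G\rangle)$ then has the same law in both, and so do the data.

However, $\operatorname{Cov}(\langle g_1,X\rangle,\langle g_2,X\rangle)$ differs by $\tau$. For an observed set containing $E_1$ and disjoint from $E_2$, the error of the optimal linear reconstruction is uncorrelated with $\langle g_1,X\rangle$. That covariance is therefore determined by the reconstruction operator and the law of the fragment. So the two operators differ.

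(ii) Take $\theta'=cg_1$ in the second model and $\theta=cg_1+\tau c\,\Gamma^{-1}g_2$ in the first. For small $c>0$, both lie in $\Theta_s$. They are distinct, and
$$\Gamma\theta=\Gamma'\theta',\qquad\langle\Gamma\theta,\theta\rangle-\langle\Gamma'\theta',\theta'\rangle=\tau^2c^2\langle\Gamma^{-1}g_2,g_2\rangle=:v>0.$$
Give the errors variance $1$ in the first model and $1+v$ in the second. The first two moments of $(X^O,Y)$ then agree.

(iii) In the models of (ii), replace the $\xi_j$ by standard Gaussian variables. All assumptions other than (A.3) still hold. Given $O$, the data are now Gaussian, so they have the same law in both models. The two norms $\|\cdot\|_X$ are equivalent, and $\|\theta-\theta'\|_X>0$. No estimator can converge to both slopes. ∎
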